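# Linear Regression with an Unconditional Noise Moment: A Computational Threshold at α = 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Tajdini, Lee, Scarlett and Jamieson (2026) showed that if regression noise has *conditional* $\alpha$-moment at most $\nu$, then the optimal error $\nu^{1/\alpha}(d/n)^{(\alpha-1)/\alpha}$ can be reached by an efficient reduction to the finite-variance case. We determine how far this extends when the moment is bounded only on average over the covariates. We take isotropic covariates with bounded fourth moments and ask for constant success probability.

The minimax rate does not change, but a computational threshold appears at $\alpha=4/3$. For $d\,\mathrm{polylog}(d)\le n\le d^{10/7}$, we give a polynomial-time estimator and a low-degree lower bound that match, up to logarithmic factors, at the error
$$\nu^{1/\alpha}\Big(\frac dn\Big)^{\frac{\alpha-1}{\alpha}\min\left\{1,\frac{3\alpha-2}{2}\right\}}.$$
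For $\alpha<4/3$, a polynomial gap persists at every larger polynomial sample size. The hard instance is a well-specified, uncontaminated linear model in which the covariates have mean zero given the response.

## 1 Introduction

Heavy tails have repeatedly turned out to be compatible with efficient, optimal estimation. This holds for the mean with a variance (Hopkins, 2020) and without one (Cherapanamjeri et al., 2022). For regression, Tajdini et al. (2026) assume $\mathbb E[|\varepsilon|^\alpha\mid x]\le\nu$, prune large residuals, and call a finite-variance routine.

Their assumption constrains the noise at every covariate value, but most of their argument needs less. The thresholds are marginal quantiles, and the finite-variance routine is specified through an unconditional variance. The conditional bound enters the estimation proof only through the pruning bias. This suggests the following relaxation.

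**Assumption 1 (Linear model and unconditional moment).** For some $\theta^*\in\mathbb R^d$, $\alpha\in(1,2]$ and $\nu>0$,
$$y=x^\top\theta^*+\varepsilon,\qquad \mathbb E[\varepsilon\mid x]=0,\qquad \mathbb E|\varepsilon|^\alpha\le\nu .$$

**Assumption 2 (Design).** $\mathbb E[xx^\top]=I$, and $\mathbb E(v^\top x)^4\le K$ for every unit vector $v$.

We observe $n$ i.i.d. samples and treat $\alpha,\nu,K$ as known. Any known covariance reduces to the identity by whitening. Throughout,
$$\beta=\frac{\alpha}{\alpha-1},\qquad \gamma=\frac dn,\qquad \eta_\alpha=\frac1\beta\min\Big\{1,\frac{\beta+2}{2\beta-2}\Big\}=\frac{\alpha-1}{\alpha}\min\Big\{1,\frac{3\alpha-2}{2}\Big\}.$$

As a baseline, discard points with $\|x\|^2\gg d$ and clip residuals at $(\nu/\mu)^{1/\alpha}$. In units of $\nu^{1/\alpha}$, Hölder's inequality bounds the bias by $\mu^{1/\beta-1/4}$ when $\beta<4$, and the sampling error is $\gamma^{1/2}\mu^{1/\beta-1/2}$. The best $\mu$ gives $\gamma^{2/\beta-1/2}$. This misses $\gamma^{1/\beta}$ for every $\alpha<2$, and gives nothing for $\alpha\le4/3$.

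> *Under an unconditional noise moment, can the rate $\nu^{1/\alpha}(d/n)^{(\alpha-1)/\alpha}$ still be reached in polynomial time?*

This rate remains the minimax rate (Proposition 3). The computational answer depends on $\alpha$.

**Proposition 1 (Informal).** For $d\,\mathrm{polylog}(d)\le n\le d^{10/7}$, a polynomial-time estimator has error $\widetilde O(\nu^{1/\alpha}\gamma^{\eta_\alpha})$. For $\alpha\ge4/3$, this is minimax optimal up to logarithms.

**Proposition 2 (Informal).** For $\alpha<4/3$ and $n\le d^{7/4}$, improving on $\nu^{1/\alpha}\gamma^{\eta_\alpha}$ by a power of $d$ solves a testing problem that polynomials of degree $d^{\Omega(1)}$ cannot solve.

**Contributions.**

- We construct a linear model with $\theta^*\ne0$ and $\mathbb E[x\mid y]=0$. It yields a statistical–computational gap for dense regression with known covariance, clean i.i.d. data and constant confidence.
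- We give a matching algorithm. Its main step learns a covariate filter from far fewer than $d$ large residuals.
- We show that for $\alpha<4/3$, no polynomial sample-size threshold removes the gap.

| Result | Noise condition | Exponent of $d/n$ | Efficient |
|---|---|---|---|
| Tajdini et al. (2026) | conditional $\alpha$-moment | $1/\beta$ | if the subroutine is |
| Depersin (2020) | $\mathbb E[\varepsilon^2xx^\top]$ bounded | $1/2$ | yes |
| Clipping baseline | Assumption 1 | $(2/\beta-1/2)_+$ | yes |
| Proposition 3 | Assumption 1 | $1/\beta$ | no |
| Theorems 1 and 2 | Assumption 1 | $\eta_\alpha$ | yes, with a matching barrier |

*Table 1: Guarantees at constant confidence.*

### 1.1 Related Work

**Heavy-tailed regression.** Sun et al. (2020) analyze Huber regression without a variance. They obtain the sharp dimension dependence for sub-Gaussian designs and a $\sqrt d$ factor for bounded ones. Depersin (2020) and Oliveira et al. (2022) allow heavy-tailed covariates and dependent noise. Their bounds involve $\mathbb E[\varepsilon^2xx^\top]$, which may be infinite here even when $\alpha=2$. Our outer loop of residual corrections follows Tajdini et al. (2026). Our basic filter adapts the matrix multiplicative weights approach of Dong et al. (2019).

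**Computational barriers.** Barriers for regression are known under several forms of contamination (Diakonikolas et al., 2025, 2026; Adil et al., 2026). Compton and Schramm (2026) study computational thresholds for adaptive and heteroskedastic regression. We use the hidden-direction method and polynomial moment corrections of Diakonikolas et al. (2017). The Hermite calculation is standard (Kunisky et al., 2019; Damian et al., 2024). The new ingredient is a cascade of ever rarer responses, which exploits non-integrability in the same way as the two-envelope paradox.

## 2 Filtering Algorithms

### 2.1 Estimation Under an Unconditional Moment

We first record the statistical benchmark, proved in Appendix C. Constants in this section depend only on $\alpha$ and $K$.

**Proposition 3 (Minimax rate).** Let $K\ge3$, and let $d$ and $n/d$ exceed a constant. Under Assumptions 1 and 2, the smallest error that can be guaranteed with probability $0.9$ is $\Theta(\nu^{1/\alpha}\gamma^{1/\beta})$.

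For the efficient estimator, rescale so that $\nu=1$. Let $\psi_t$ denote clipping to $[-t,t]$, and set
$$Z=\gamma^{-1/\max\{\beta+2,\,2\beta-2\}},\qquad \tau=\gamma^{-1/\alpha},\qquad \bar\tau=Z^{(2\beta+2)/\alpha},$$
$$\mathcal B=\{2^i\tau:\ i\ge0,\ 2^i\tau<\bar\tau\},\qquad \kappa=\frac1{192K(|\mathcal B|+1)} .$$

**Algorithm 1 (Regression with learned covariate weights).**

1. Let $\theta_0$ be least squares on the first $\lfloor n/2\rfloor$ samples. Put $T=\lceil4\log_2n\rceil$, and form $5T$ blocks of size $m=\lfloor n/(10T)\rfloor$ from the rest.
2. For $t=0,\dots,T-1$, put $s_t=\max\{1,2^{-t}n^2\}$ and $r=(y-x^\top\theta_t)/s_t$. Use one new block for each step below.
   - (a) Compute $w_0=\mathsf{Filter}(\mathbb R^d,\,|\psi_\tau(r)|^\alpha,\,1/\gamma)$.
   - (b) For each $b\in\mathcal B$, let $X_b=w_0(x)\,x\,\mathbf 1\{|r|>b\}$. Let $\widehat S_b$ be the block average of $X_bX_b^\top$, and put $G_b=\{x:x^\top\widehat S_bx\le\operatorname{Tr}\widehat S_b/\kappa\}$.
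   - (c) For each $b$, let $V_b$ be the span of the values of $Y_b=X_b\mathbf 1_{G_b}(x)$ on the block.
   - (d) For each $b$, compute $w_b=\mathsf{Filter}(V_b,\,\mathbf 1\{|r|>b\},\,1)$.
   - (e) Put $w=w_0\prod_{b\in\mathcal B}\mathbf 1_{G_b}w_b$. Let $g$ be the block average of $w(x)\psi_\tau(r)x$, and set $\theta_{t+1}=\theta_t+s_tg$.
3. Return $\widehat\theta=\theta_T$.

**Algorithm 2 ($\mathsf{Filter}(V,A,\bar A)$).** The inputs are a subspace $V$, a score $A\in[0,\bar A]$, and a block $(x_i,A_i)_{i\le m}$. If $V=\{0\}$, return the constant $1$. Otherwise let $\Pi$ be the projection onto $V$, and put $R=\dim V/\kappa$ and $B=\bar AR$. For $i=1,\dots,m$, compute
$$W_i=\frac{\exp(B^{-1}\sum_{j<i}L_j)}{\operatorname{Tr}\exp(B^{-1}\sum_{j<i}L_j)}\quad\text{(on $V$, extended by zero)},$$
$$\omega_i(x)=\mathbf 1\{\|\Pi x\|^2\le R\}\exp\Big(-\frac\kappa m\sum_{j\le i}x^\top W_jx\Big),\qquad L_i=A_i\,\omega_i(x_i)\,\Pi x_ix_i^\top\Pi .$$
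Return the function $\omega_m$.

The steps have the following roles.

- **Covariate weights.** All weights depend on $x$ alone, so they preserve the identity $\mathbb E[\varepsilon\mid x]=0$.
- **Frequent residuals.** Step (a) controls the covariates attached to residuals of size up to $\tau$.
- **Rare residuals.** A threshold $b\gg\tau$ is exceeded far fewer than $d$ times, which is too few to estimate a covariance matrix. Steps (b)–(d) therefore filter only within the span of some of these points. We show that this controls a first absolute moment in every direction of $\mathbb R^d$.

**Theorem 1 (Efficient estimation).** There is a constant $C$ such that the following holds under Assumptions 1 and 2. If $d\ge C$ and $d(\log d)^C\le n\le d^{10/7}$, then with probability at least $0.99$,
$$\|\widehat\theta-\theta^*\|\le(\log d)^C\,\nu^{1/\alpha}\Big(\frac dn\Big)^{\eta_\alpha}.$$

**Remark 1 (Running time).** The algorithm uses polynomially many real arithmetic operations and matrix exponentials in dimension at most $d$.

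### 2.2 Proofs

The theorem follows from two lemmas, proved in Appendices A and B. Expectations involving a learned weight are over a fresh observation.

**Lemma 1 (Population filter).** Under Assumption 2, the output $\omega$ of Algorithm 2 takes values in $[0,1]$ and satisfies $\mathbb E[1-\omega(x)]\le2\kappa$. Moreover,
$$\mathbb E_{\rm block}\sup_{u\in V,\ \|u\|\le1}\mathbb E\big[A\,\omega(x)(u^\top x)^2\big]\le\frac4\kappa\Big(\mathbb EA+\frac{\bar A\dim V\log d}{m}\Big).$$

**Lemma 2 (One correction).** There is a constant $C_1$ such that the following holds when $d$ and $n/d$ are large and $n\le d^{10/7}$. Suppose Assumption 2 holds, $\mathbb E[r\mid x]=x^\top\Delta$ and $\mathbb E|r|^\alpha\le4$. Then, with probability $1-O(\log^{-2}d)$, steps (a)–(e) give
$$\|g-\Delta\|\le\tfrac14\|\Delta\|+\zeta,\qquad \zeta=(\log d)^{C_1}\gamma^{\eta_\alpha}.$$

*Proof of Theorem 1.* Paley–Zygmund gives $\Pr(|v^\top x|\ge1/2)\ge9/(16K)$ for unit $v$. By the VC inequality (F2) below, a sample of size at least $C'K^2d$ satisfies, with probability $0.999$,
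$$\text{for every unit }v,\text{ a fraction at least }\tfrac1{2K}\text{ of the points has }|v^\top x_i|\ge\tfrac12. \tag{1}$$
On this event the first half of the sample has $\sum_i x_ix_i^\top\succeq I$. Hence $\|\theta_0-\theta^*\|\le\sum_i|\varepsilon_i|$, which is at most $n^2$ with probability at least $1-1/n$.

Write $e_t=\|\theta_t-\theta^*\|$, and take $C$ large enough that $\zeta\le1/4$. Suppose $e_t\le s_t$. Conditionally on earlier blocks, $r$ has $L_\alpha$ norm at most $2$, and $\mathbb E[r\mid x]=x^\top\Delta$ with $\Delta=(\theta^*-\theta_t)/s_t$. Lemma 2 gives
$$e_{t+1}\le e_t/4+s_t\zeta\le s_t/2\le s_{t+1}.$$
All rounds succeed with probability $1-O(1/\log d)$. At least the last $\log_2n$ rounds have $s_t=1$, so $e_T\le n^{-2}+4\zeta/3$. ∎

## 3 Lower Bound

Call a statistic *degree-$D$* if it is a polynomial of total degree at most $D$ in $x_1,\dots,x_n$. Its coefficients may be arbitrary functions of $y_1,\dots,y_n$. For even $k$, define
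$$(\eta^{(k)},a_k)=\begin{cases}(\eta_\alpha,\ 7/4),&k=2,\\[2pt] \big(\tfrac{k-1}{\beta k-4},\ k/2\big),&k\ge4.\end{cases}$$
If $\alpha<4/3$, then $\beta>4$ and every $\eta^{(k)}$ is strictly smaller than $1/\beta$.

**Theorem 2 (Low-degree lower bound).** Fix $\alpha\in(1,4/3)$ and an even $k\ge2$. There are $c,\xi>0$ with the following property. Let $d\to\infty$ and $D\to\infty$, with $d\le n\le d^{a_k}$ and $D\le d^\xi$. Put
$$\varrho=c\,\nu^{1/\alpha}\Big(\frac{d}{nD^2}\Big)^{\eta^{(k)}}.$$
Then there are laws $\mathbb P_0,\mathbb P_1$ for the $n$ observations such that:

1. Suppose an estimator has error less than $\varrho$ with probability $0.9$ whenever Assumptions 1 and 2 hold with $K=8$. Then the test $\mathbf 1\{\|\widehat\theta\|\ge\varrho\}$ errs with probability at most $0.1+o(1)$ under each law.
2. Uniformly over degree-$D$ statistics $f$,
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

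*Proof sketch.* The covariate is Gaussian except for one hidden coordinate $z=v^\top x$. We arrange both $\mathbb E[y\mid z]=\lambda z$ and $\mathbb E[z\mid y]=0$. These are compatible because $\mathbb E|yz|=\infty$.

A first level of responses produces the linear trend. We cancel its correlation with $z$ using a few points with $|z|\approx Z_1$, and match the next moments of $z$ to Gaussian ones. This distorts the regression function at scale $Z_1$. A rarer level of larger responses repairs the distortion. Its own correlation with $z$ is cancelled at scale $Z_2=2Z_1$, and the process continues indefinitely.

The moment constraint allows level $j$ to have probability about $(\lambda/Z_j)^\beta$. Its covariates have mean zero and variance about $Z_j^2$ along $v$. The cascade stays hidden when
$$n\sum_{j\ge1}(\lambda/Z_j)^\beta Z_j^4\ll d,$$
and this series converges exactly when $\beta>4$. Appendix D gives the full proof. ∎

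**Remark 2 (Tightness).** With $k=2$ and polylogarithmic $D$, Theorem 2 matches Theorem 1 up to logarithms. For $n=d^a$ with any fixed $a>1$, take $k\ge\max\{4,2a\}$ and let $D$ be a small power of $d$. Then $\varrho$ exceeds the minimax rate by a power of $d$.

**Remark 3 (Pruning).** The hard instance has $\mathbb E[\psi(y)x]=0$ for every bounded $\psi$. So zero is a population fixed point of residual pruning and of Huber regression, at every threshold.

**Remark 4 (Computational model).** Theorem 2 is unconditional as a statement about polynomials. For general polynomial-time algorithms it is evidence of hardness, not a proof. Broad forms of the low-degree conjecture have counterexamples based on finding linear dependencies (Jia and Vijayaraghavan, 2026; Mao, 2026).

## 4 Conclusion

Replacing a conditional noise moment by an unconditional one leaves the constant-confidence minimax rate unchanged. For $d\,\mathrm{polylog}(d)\le n\le d^{10/7}$, that rate is efficiently attainable up to logarithms when $\alpha\ge4/3$. Below $4/3$, our algorithm and low-degree bound agree that its exponent shrinks by the factor $(3\alpha-2)/2$. We have not determined the best efficient rate for $n>d^{10/7}$. It also remains open to base the barrier on a standard complexity assumption.

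## Appendix

We use three standard facts. Here $P_n$ denotes an empirical average and the $\sigma_i$ are independent random signs.

- **(F1) Symmetrization and contraction** (Ledoux and Talagrand, 1991). For i.i.d. integrable vectors $Y_i$, a bounded set $\mathcal T$, and either choice of sign,
$$\mathbb E\sup_{a\in\mathcal T}\pm(P_m-\mathbb E)|a^\top Y|\le2\,\mathbb E\sup_{a\in\mathcal T}\frac1m\sum_i\sigma_ia^\top Y_i.$$
- **(F2) VC inequality** (van der Vaart and Wellner, 1996). For a class $\mathcal C$ of sets with VC dimension $O(d)$,
$$\mathbb E\sup_{H\in\mathcal C}|(P_n-\mathbb E)f\mathbf 1_H|\le C\sqrt{d\,\mathbb Ef^2/n}.$$
- **(F3) Golden–Thompson and Lieb** (see Tropp, 2012). For symmetric $H$ and $L$, $\operatorname{Tr}e^{H+L}\le\operatorname{Tr}(e^He^L)$. If $H$ is fixed and $L$ is random and bounded, then $\mathbb E\operatorname{Tr}e^{H+L}\le\operatorname{Tr}\exp(H+\log\mathbb Ee^L)$.

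## A Proof of Lemma 1 (Population Filter)

Assume $V\neq\{0\}$, and let $\omega_0=\mathbf 1\{\|\Pi x\|^2\le R\}$. By Markov's inequality, $\mathbb E[1-\omega_0]\le\kappa$. Each $W_i$ has trace one and $1-e^{-u}\le u$, so the exponential factor removes at most a further $\kappa$.

We have $0\preceq L_i\preceq BI$, so $e^{L_i/B}\preceq I+2L_i/B$. By Golden–Thompson, step $i$ multiplies $\operatorname{Tr}\exp(B^{-1}\sum_jL_j)$ by at most $1+2\operatorname{Tr}(W_iL_i)/B$. Hence
$$\Big\|\sum_iL_i\Big\|\le B\log d+2\sum_i\operatorname{Tr}(W_iL_i). \tag{2}$$

Both $W_i$ and $\omega_i$ are determined by the first $i-1$ observations. The conditional mean of $L_i$ is therefore $\bar L_i=\mathbb E[A\omega_i(x)\Pi xx^\top\Pi]$. From $e^u-1\ge u$ we get
$$\omega_{i-1}(x)-\omega_i(x)\ge\frac\kappa m\,\omega_i(x)\,x^\top W_ix.$$
Multiply by $A$, integrate and sum over $i$. This gives $\sum_i\operatorname{Tr}(W_i\bar L_i)\le m\,\mathbb EA/\kappa$. With (2),
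$$\mathbb E\Big\|\sum_iL_i\Big\|\le B\log d+2m\,\mathbb EA/\kappa. \tag{3}$$

Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\log\mathbb E_{i-1}e^{-L_i/B}\preceq-\bar L_i/(2B)$. Applying Lieb's inequality successively gives
$$\mathbb E\operatorname{Tr}\exp\Big(B^{-1}\sum_i(\bar L_i/2-L_i)\Big)\le d.$$
By Jensen's inequality, $\mathbb E\lambda_{\max}(\sum_i(\bar L_i/2-L_i))\le B\log d$. The weights decrease, so $\sum_i\bar L_i\succeq m\bar L_m$. Combining these facts with (3),
$$\tfrac m2\,\mathbb E\|\bar L_m\|\le2B\log d+2m\,\mathbb EA/\kappa,$$
which is the claim. ∎

## B Proof of Lemma 2 (One Correction)

In this appendix, $\lesssim$ hides a fixed power of $\log d$. Note that $|\mathcal B|=O(\log d)$, $1/\kappa\lesssim1$ and $n/m\lesssim1$.

We will bound the means of $O(\log d)$ nonnegative random quantities, each conditionally on earlier blocks. By Markov's inequality, with probability $1-O(\log^{-2}d)$ none exceeds its conditional mean by more than a factor $\log^3d$. We work on this event.

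The parameter choices give
$$Z^{-1-2/\beta}=Z\bar\tau^{\,1-\alpha}=\gamma^{\eta_\alpha},\qquad \bar\tau^{-\alpha}=Z^{-2\beta-2}\ge\gamma^{5/3}\ge n^{-1/2}. \tag{4}$$
The last inequality uses $n\le d^{10/7}$.

**Step 1: frequent residuals.** Lemma 1, applied to step (a), gives
$$\sup_{\|v\|\le1}\mathbb E\big[w_0\,|\psi_\tau(r)|^\alpha(v^\top x)^2\big]\lesssim1. \tag{5}$$
Also, $w_0$ vanishes when $\|x\|^2>d/\kappa$.

**Step 2: rare residuals.** Fix $b\in\mathcal B$ and put $\mu=b^{-\alpha}\in[n^{-1/2},\gamma]$. We prove that
$$\sup_{\|v\|\le1}\mathbb E\big[w\,\mathbf 1\{|r|>b\}\,|v^\top x|\big]\lesssim\mu^{3/4}\gamma^{1/4}. \tag{6}$$
Drop the subscript $b$ from $X,Y,\widehat S$ and $V$. We have $\Pr(X\ne0)\le\Pr(|r|>b)\le4\mu$ and $\mathbb E\|X\|^2\lesssim\mu d$.

*Inner products.* Let $S=\mathbb EXX^\top$, and let $Y'$ be an independent copy of $Y$. By the definition of $G_b$,
$$\mathbb E_{Y'}(Y^\top Y')^2\le Y^\top SY\le\mathbf 1\{X\ne0\}\operatorname{Tr}\widehat S/\kappa+|X^\top(S-\widehat S)X| .$$
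Over block (b), $\operatorname{Tr}\widehat S$ has mean $\mathbb E\|X\|^2$. For fixed $X$, Assumption 2 bounds the mean of the last term by $\sqrt{K/m}\,\|X\|^2$. Therefore
$$\mathbb E(Y^\top Y')^2\lesssim\mu^2d+\mu d/\sqrt n\lesssim\mu^2d. \tag{7}$$

*The sampled span.* Let $Y_1,\dots,Y_m$ be the values on block (c), and put $\bar Y=\frac1m\sum_i\sigma_iY_i$. Define
$$F(a)=\mathbb E|a^\top Y|,\qquad \widehat F(a)=\frac1m\sum_i|a^\top Y_i|,\qquad \mathcal Z=\{\mathbb E[fY]:|f|\le1\},$$
where $f$ ranges over measurable functions of $(x,r)$. The set $\mathcal Z$ is fixed before block (c) is drawn, and its support function is $F$.

Let $\Xi_1=\sup_{a\in\mathcal Z}(F(a)-\widehat F(a))$, which is nonnegative because $0\in\mathcal Z$. By (F1), Cauchy–Schwarz and (7),
$$\mathbb E\,\Xi_1\le2\,\mathbb EF(\bar Y)\le2\sqrt{\Pr(Y\ne0)}\sqrt{\mathbb E(Y^\top Y')^2/m}\lesssim\mu^{3/2}\gamma^{1/2}.$$

Let $\Xi_2=\sup_{\|v\|\le1}\widehat F(v)$. When $Y\ne0$ we have $|\psi_\tau(r)|^\alpha=1/\gamma$. So (5) gives $\mathbb E(v^\top Y)^2\lesssim\gamma$, and hence $F(v)\lesssim\sqrt{\mu\gamma}$, for $\|v\|\le1$. By (F1),
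$$\mathbb E\,\Xi_2\le\sup_{\|v\|\le1}F(v)+2\,\mathbb E\|\bar Y\|\lesssim\sqrt{\mu\gamma}.$$

*Filtering in the span.* Since $\mathbb E\dim V\le4\mu m$, Lemma 1 applied to step (d) gives $\mathbb E[w_b\mathbf 1\{|r|>b\}(u^\top x)^2]\lesssim\mu\|u\|^2$ for all $u\in V$. By Cauchy–Schwarz,
$$\mathbb E[w_b|u^\top Y|]\lesssim\mu\|u\|\qquad\text{for all }u\in V. \tag{8}$$

*From the span to all directions.* Given a unit vector $v$, put
$$a=\mathbb E[w_b\operatorname{sign}(v^\top Y)\,Y]\in\mathcal Z,\qquad u=\frac1m\sum_i\operatorname{sign}(a^\top Y_i)\,Y_i\in V.$$
Then $\widehat F(a)=u^\top a$ and $\|u\|\le\Xi_2$. Using (8),
$$\|a\|^2\le F(a)\le\Xi_1+u^\top a\le\Xi_1+\mathbb E[w_b|u^\top Y|]\lesssim\Xi_1+\mu\,\Xi_2\lesssim\mu^{3/2}\gamma^{1/2}.$$
Since $w\le w_0\mathbf 1_{G_b}w_b$, the expectation in (6) is at most $\mathbb E[w_b|v^\top Y|]=v^\top a\le\|a\|$. This proves (6).

**Step 3: bias.** Let $\bar g=\mathbb E[w\psi_\tau(r)x]$. For a unit vector $v$, write $z=v^\top x$, $z^\flat=\psi_Z(z)$ and $z^\sharp=z-z^\flat$. Then $|z^\sharp|\le\min\{z^2/Z,\ z^4/Z^3\}$, and
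$$v^\top\bar g=\mathbb E[w\,r\,z^\flat]-\mathbb E[w(r-\psi_\tau(r))z^\flat]+\mathbb E[w\psi_\tau(r)z^\sharp]. \tag{9}$$

The first term equals $\mathbb E[wz^\flat x^\top\Delta]$. Markov's inequality gives $\Pr(x\notin G_b)\le\kappa$, so Lemma 1 yields
$$\mathbb E[1-w]\le3(|\mathcal B|+1)\kappa=1/(64K).$$
Also, $|z-wz^\flat|\le(1-w)|z|+|z^\sharp|$. By Cauchy–Schwarz, the first term differs from $v^\top\Delta$ by at most
$$\|\Delta\|\Big(\sqrt{K\,\mathbb E[1-w]}+\sqrt K/Z\Big)\le\|\Delta\|/4 .$$

For the second term, use
$$|r-\psi_\tau(r)|\le\sum_{b\in\mathcal B}b\,\mathbf 1\{|r|>b\}+(|r|-\bar\tau)_+.$$
By (6), its absolute value is
$$\lesssim\gamma^{1/4}\max_{\bar\tau^{-\alpha}\le\mu\le\gamma}\mu^{1/\beta-1/4}+Z\bar\tau^{\,1-\alpha}.$$
If $\beta\le4$, the first summand is $\gamma^{1/\beta}=\gamma^{\eta_\alpha}$. If $\beta>4$, then $\bar\tau^{-\alpha}=\gamma Z^{-4}$ and the first summand is $Z\bar\tau^{\,1-\alpha}$. In both cases (4) bounds the second term by $\lesssim\gamma^{\eta_\alpha}$.

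For the third term, use $|\psi_\tau(r)|\le Z^{2/\alpha}+Z^{-2/\beta}|\psi_\tau(r)|^\alpha$. Assumption 2 and (5) bound its absolute value by
$$KZ^{2/\alpha-3}+Z^{-1-2/\beta}\,\mathbb E[w_0|\psi_\tau(r)|^\alpha z^2]\lesssim Z^{-1-2/\beta}=\gamma^{\eta_\alpha}.$$

**Step 4: sampling error.** Block (e) is independent of $w$, so
$$\mathbb E\|g-\bar g\|^2\le\frac{4d\,\tau^{2-\alpha}}{\kappa m}\lesssim\gamma^{2/\beta}\le\gamma^{2\eta_\alpha}.$$
Combining this with the supremum over $v$ in (9) proves the lemma. ∎

## C Proof of Proposition 3 (Minimax Rate)

Take $\nu=1$ and $\tau=\gamma^{-1/\alpha}$.

**Upper bound.** We use a clipped version of regression depth (Rousseeuw and Hubert, 1999). Let
$$J(\theta)=\sup_H\big|P_n\,\psi_\tau(y-x^\top\theta)\mathbf 1_H(x)\big|,$$
where $H$ ranges over open halfspaces. Let $\widehat\theta$ minimize $J$ to within $\gamma^{1/\beta}$.

Since $\mathbb E[\varepsilon\mid x]=0$, we have $|\mathbb E\psi_\tau(\varepsilon)\mathbf 1_H|\le\tau^{1-\alpha}$. With (F2),
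$$\mathbb EJ(\theta^*)\le\tau^{1-\alpha}+C\sqrt{\gamma\tau^{2-\alpha}}=O(\gamma^{1/\beta}).$$
So with probability $0.9$, both $J(\theta^*)$ and $J(\widehat\theta)$ are $O(\gamma^{1/\beta})$, event (1) holds, and $P_n\mathbf 1\{|\varepsilon|>\tau/2\}\le1/(4K)$.

Put $u=x^\top(\theta^*-\widehat\theta)$. Apply the bounds on $J$ to the halfspaces $\{u>0\}$ and $\{u<0\}$. Since $\psi_\tau$ is monotone,
$$P_n|\psi_\tau(\varepsilon+u)-\psi_\tau(\varepsilon)|=O(\gamma^{1/\beta}).$$
On a fraction at least $1/(4K)$ of the sample, the summand is at least $\frac12\min\{\|\widehat\theta-\theta^*\|,\tau\}$. For small $\gamma$ this forces $\|\widehat\theta-\theta^*\|=O(\gamma^{1/\beta})$.

**Lower bound.** We use the rare responses of Tajdini et al. (2026), with Gaussian covariates so that $K=3$. Put $\pi=\gamma/4$, and draw $\theta^*$ uniformly from the sphere of radius $R=\pi^{1/\beta}/2$. Let $y=x^\top\theta^*/\pi$ with probability $\pi$, and $y=0$ otherwise. Then $\|\varepsilon\|_{L_\alpha}\le2\|y\|_{L_\alpha}\le1$.

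The covariates with nonzero response span a subspace that is independent of $\theta^*$. With probability $1-o(1)$, it has dimension at most $d/2$, and the component of $\theta^*$ orthogonal to it has norm at least $R/2$. Reversing this component preserves both the prior and the data. Any estimator therefore has error at least $R/2$ with probability $1/2-o(1)$. ∎

## D Proof of Theorem 2 (Lower Bound)

Constants here depend only on $\alpha$ and $k$. Let $\varphi$ be the standard Gaussian density and $h_i$ its orthonormal Hermite polynomials. The three-term recurrence gives $|h_i(z)|\le(1+|z|)^i$. In this appendix, set
$$M=\beta k-\min\{k,4\},\qquad Z=(nD^2/d)^{1/M},\qquad Z_j=2^{j-1}Z\quad(j\ge1).$$
Then $Z\to\infty$. Let $U_j$ be the uniform density on $[-Z_j,Z_j]$.

**Step 1: moment corrections.** A polynomial $q$ of degree at most $k+1$ is uniquely determined by its moments of orders $0,\dots,k+1$ on $[-1,1]$. These moments may be prescribed freely, and $\sup_{[-1,1]}|q|$ is at most a constant times the largest of their absolute values. If the odd moments vanish then $q$ is even, and if the even moments vanish then $q$ is odd.

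Adding such a correction to $\varphi\mathbf 1_{[-Z,Z]}$ gives the following, for some $c_0\in(0,1)$ and all large $Z$. Whenever $|u_0|,|u_2|,\dots,|u_k|\le c_0$, there is an even function $f_u$ supported on $[-Z,Z]$ such that
$$\varphi/2\le f_u\le2\varphi\ \text{ on }[-Z,Z],\qquad \int h_if_u=\mathbf 1\{i=0\}+u_i\quad(i=0,2,\dots,k). \tag{10}$$

**Step 2: the marginal of $z$.** Let $c_1>0$ be a small constant, and set
$$\mu_0=\tfrac12Z^{-(4-k)_+},\qquad \rho=c_0(2Z)^{-k},\qquad \lambda=c_1\mu_0^{1/\beta}\rho Z,\qquad \mu_j=(j^2\lambda/Z_j)^\beta\quad(j\ge1).$$
Substitution gives $\lambda\asymp(d/(nD^2))^{\eta^{(k)}}$. Because $\beta>4$,
$$\Gamma:=\sum_{j\ge1}\mu_jZ_j^4\le C\lambda^\beta Z^{4-\beta}\le CZ^{-M}=\frac{Cd}{nD^2}. \tag{11}$$
In particular, $\mu_*:=1-\sum_{j\ge0}\mu_j\ge1/4$ for large $d$. Define the even functions
$$S_*=\mu_*f_*,\qquad S_0=\mu_0(f_0+\rho U_1),\qquad S_j=\mu_jU_{j+1}\quad(j\ge1),$$
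where $f_0$ and $f_*$ come from (10) as follows.

- For $f_0$, take $u_i=-\rho\int h_iU_1$. These satisfy $|u_i|\le\rho(2Z)^k=c_0$.
- For $f_*$, take $u_2=-\mu_*^{-1}\sum_{j\ge1}\int h_2S_j$ and all other $u_i=0$. Here $|u_2|\le64\Gamma$.

The sum $p=S_*+\sum_{j\ge0}S_j$ is a symmetric probability density. It satisfies $\int h_2p=0$, so it has variance one. Moreover,
$$\int z^4p\le6+\mu_0\rho Z^4+16\Gamma\le8. \tag{12}$$

**Step 3: the cascade.** Put $H_0=z(S_*+S_0)$, which is odd and supported on $[-Z,Z]$. For odd $i\le k+1$,
$$0\le Z^{1-i}\int z^iH_0\le\int z^2p=1.$$
Let $q$ be the odd polynomial with these moments on $[-1,1]$. Then
$$H_1(z)=Z^{-2}q(z/Z)\mathbf 1\{|z|\le Z\}$$
has the same moments as $H_0$ through order $k+1$. Define
$$t_j=\int z^2\Big(S_*+\sum_{0\le l<j}S_l\Big)\le1\quad(j\ge1),\qquad H_j(z)=\frac{3t_jz}{2Z_j^3}\mathbf 1\{|z|\le Z_j\}\quad(j\ge2).$$
For all $j\ge1$, we have $\int zH_j=t_j$ and $|H_j|\le CU_j/Z_j$.

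Set $b_0=\mu_0^{-1/\alpha}$, and $b_j=C_2\lambda/(Z_j\mu_j)$ for $j\ge1$, with $C_2$ a large constant. Define odd functions $O_j$ by
$$b_0O_0=\lambda(H_0-H_1),\qquad b_jO_j=\lambda(zS_j+H_j-H_{j+1})\quad(j\ge1).$$
Since $H_j\to0$ uniformly and $t_{j+1}-t_j=\int z^2S_j$,
$$\sum_{j\ge0}b_jO_j=\lambda zp,\qquad \int zO_j=0\quad\text{for every }j\ge0. \tag{13}$$

We check that $|O_j|\le S_j$. By (10), $S_*\le4S_0/\mu_0$, so $|H_0|\le5ZS_0/\mu_0$. Also $|H_1|\le CS_0/(\mu_0\rho Z)$. Since $\rho Z^2\le1$, these give $|O_0|\le Cc_1S_0\le S_0$ for small $c_1$. For $j\ge1$, we have $\mu_jZ_j^2\le1$, and so
$$|zS_j+H_j-H_{j+1}|\le CU_{j+1}/Z_j.$$
Hence $|O_j|\le(C/C_2)S_j\le S_j$ for large $C_2$.

**Step 4: the regression model.** Draw $z$ together with a label, which determines $y$.

- The label $*$ has sub-density $S_*$ and response $y=0$.
- For $j\ge0$, the label $(j,\pm)$ has sub-density $\frac12(S_j\pm O_j)$ and response $y=\pm b_j$.

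Using $\beta(\alpha-1)=\alpha$,
$$\mathbb E|y|^\alpha=\sum_{j\ge0}\mu_jb_j^\alpha=1+C_2^\alpha\sum_{j\ge1}j^{-2\alpha}\le C.$$
By (13), $\mathbb E[y\mid z]=\lambda z$, and $z$ has mean zero given each label.

For a unit vector $v$, let $x$ be $zv$ plus an independent standard Gaussian on $v^\perp$. Call the joint law $P_v$. Then $\mathbb Exx^\top=I$, and for unit $u$, (12) gives
$$\mathbb E(u^\top x)^4=3+(u^\top v)^4(\mathbb Ez^4-3)\le8.$$
Thus $P_v$ satisfies both assumptions with $\theta^*=\lambda v$ and noise moment at most a constant.

**Step 5: the testing problem.** We have $M>6$ if $k=2$, and $M>4k-4$ if $k\ge4$. Since $n\le d^{a_k}$, there is $c'>0$ such that, for all sufficiently small $\xi$,
$$Z^4\le d^{1/2-c'}. \tag{14}$$

Let $Q_v$ be $P_v$ conditioned on avoiding the levels $j\ge1$ with $Z_j^4>d/(1024D)$. By (11),
$$\mathrm{TV}(P_v^{\otimes n},Q_v^{\otimes n})\le1024\,n\Gamma D/d=O(1/D). \tag{15}$$
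Let $\mathbb P_1$ be the average of $Q_v^{\otimes n}$ over a uniform unit vector $v$. Under $\mathbb P_0$, the labels have the same law, and the covariates are independent standard Gaussians.

The responses are symmetric, so $\mathbb P_0$ is an i.i.d. sample from a model with $\theta^*=0$ and bounded noise moment. Multiply all responses by $c_3\nu^{1/\alpha}$, with $c_3$ small enough that every noise moment above is at most $\nu$. Choose $c$ so that $2\varrho\le c_3\nu^{1/\alpha}\lambda$. Part 1 now follows from the triangle inequality and (15).

**Step 6: low-degree statistics.** We allow $f$ to depend on the labels, which only enlarges the class. For a retained label $\ell$, put
$$c_i(\ell)=\mathbb E[h_i(z)\mid\ell],\qquad A_i=\mathbb E_{Q_v}\,c_i(\ell)^2.$$
The one-sample likelihood ratio of $Q_v$ to the null is bounded. Its Hermite expansion is $\sum_ic_i(\ell)h_i(v^\top x)$, with $c_0=1$.

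Let $\mathcal L$ be the orthogonal projection of $d\mathbb P_1/d\mathbb P_0$ onto degree-$D$ statistics. Since
$$\mathbb E_0\,h_i(v^\top x)h_{i'}(v'^\top x)=\mathbf 1\{i=i'\}(v^\top v')^i,$$
we have, for independent uniform $v$ and $v'$,
$$\|\mathcal L\|^2=\sum_{i_1+\dots+i_n\le D}A_{i_1}\cdots A_{i_n}\,\mathbb E(v^\top v')^{i_1+\dots+i_n}.$$
Put $s=\sqrt{D/d}$. Odd moments of $v^\top v'$ vanish. For even $l\le D$, its $l$-th moment is at most $(l-1)!!\,d^{-l/2}\le s^l$. Hence
$$\|\mathcal L\|^2\le\exp\Big(n\sum_{i\ge1}A_is^i\Big). \tag{16}$$

The conditioning in Step 5 at most doubles each label probability, and it does not change the law of $z$ given a retained label. We bound the contributions to $\sum_{i\ge1}A_is^i$ by label type.

- *Label $*$.* We have $|c_2|\le64\Gamma$, and $c_i=0$ for all other $1\le i\le k+1$. For larger $i$, $|c_i|\le2\int|h_i|\varphi\le2$. The contribution is $O(\Gamma s^2+s^{k+2})$.
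- *Level $0$.* By construction, $c_i=0$ for $1\le i\le k+1$. The conditional density is at most $4\varphi+2\rho U_1$, so $|c_i|\le6(2Z)^{i-k}$ for $i\ge k+2$. Since $Z^2s\to0$, the contribution is $O(\mu_0Z^4s^{k+2})$.
- *Retained levels $j\ge1$.* We have $c_1=0$ by (13), and $|c_i|\le(4Z_j)^i$. Since $16Z_j^2s\le1/2$, the total contribution is $O(\sum_j\mu_jZ_j^4s^2)=O(\Gamma s^2)$.

As $\mu_0Z^4\ge1$, the exponent in (16) is at most
$$C\,\frac{n\Gamma D}{d}+C\,n\mu_0Z^4\Big(\frac Dd\Big)^{k/2+1}.$$
The first term is $O(1/D)$ by (11). By (14), the second is $O(D^2d^{-c'/2})$ if $k=2$, and $O(D^{k/2+1}d^{-1/2})$ if $k\ge4$. For small $\xi$, all of these tend to zero, so $\|\mathcal L\|^2=1+o(1)$.

Finally, every degree-$D$ statistic $f$ satisfies
$$|\mathbb E_1f-\mathbb E_0f|=|\langle\mathcal L-1,\ f-\mathbb E_0f\rangle|\le\sqrt{\|\mathcal L\|^2-1}\,\sqrt{\operatorname{Var}_0f},$$
which proves part 2. ∎
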